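# The Capacity-Achieving Input of Peak-Limited Gaussian Channels with Weak Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith proved that the capacity-achieving input of the memoryless peak-limited Gaussian channel takes finitely many values, say $K$. We determine what replaces this theorem under sufficiently weak and rapidly decaying intersymbol interference, without feedback, for every peak amplitude outside a locally finite set. The optimal input of block length $n$ has exactly $K^n$ atoms. The optimal stationary input is unique and is a two-sided coding of a $K$-letter Gibbs process. The capacity is analytic in the autocorrelation of the filter.

Discreteness itself can fail. Let $K\ge3$. For every admissible interference profile of infinite range and almost every small strength, at least one of Smith's atoms becomes a singular continuous measure on a Cantor set. For $K=3$ and an explicit class of filters, the optimal input is moreover determined by its own past, so no causal function of independent noise generates it. The proofs rest on a convergent expansion of the optimality conditions that is uniform in the block length.

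## 1 Introduction

The capacity of a channel with memory is a limit of maximized directed information (DI) [2], [3]. Tsur, Aharoni, Goldfeld and Permuter [1] estimate it by training a recurrent generator that turns independent noise into channel inputs. Their guarantee concerns the best rate within a class of recursive processes. They record as open the problem of characterizing capacity-achieving inputs of stationary channels with continuous alphabets, and they describe the optimized generator only for memoryless channels.

Their experiments cover a peak constraint with white noise, and an average power constraint with colored noise. The structure of the optimal input is known in both cases. This work treats the channel that has both a peak constraint and memory. We ask what the optimal input is, and whether a noise-driven causal generator can produce it.

### 1.1 Optimal Inputs under a Peak Constraint

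Without memory, the optimal input is unique, symmetric and finitely supported [4]. Sharma and Shamai [5] studied its dependence on the amplitude, and Dytso et al. [6] bounded the number of atoms by counting zeros. The transitions of the support are the subject of the recent works [7]–[10]. For vector channels of fixed dimension, Smith's analyticity argument shows that the support is a thin set [11], [12]. That argument does not describe the limit of long blocks.

With intersymbol interference (ISI) and an average power constraint, the optimum is given by water-filling [13]. For peak-limited or finite-alphabet inputs, one has bounds on information rates [14] and algorithms that optimize Markov inputs [15], [16]. Markov inputs of growing order approach the capacity of finite-state ISI channels [17]. Han and Marcus [18] proved analyticity of the output entropy rate for a *prescribed* Markov input. To our knowledge, the *optimizing* process of a peak-limited Gaussian ISI channel has not been characterized, and it was not known whether it must be discrete.

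### 1.2 Contributions

We construct the exact optimizer for all sufficiently weak and rapidly decaying ISI, at all amplitudes outside a locally finite set. We prove that it is unique and that capacity is analytic (Theorem 1). A finite alphabet survives as a hidden labeling, but the value sent for an interior letter depends on the surrounding letters. For broad classes of filters of infinite range, this dependence spreads an atom over a Cantor set (Theorem 2). In the ternary regime, under an explicit condition on the filter, past input values reveal all future letters (Theorem 3).

The main tool is an expansion of the optimality conditions over intervals (Theorem 4). It uses the classical Mayer expansion and the lace resummation of Brydges and Spencer [19]. The new ingredient is a family of norms in which the exponentially ill-conditioned optimality equations have a uniformly bounded inverse. Continuing each symbolic sequence to a critical point is in the spirit of the anti-integrable limit [20]. Our treatment of parameter-dependent Gibbs measures borrows an idea from [21].

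### 1.3 Organization

Section 2 gives the background and Section 3 states the results. Section 4 sets up the expansion, and Section 5 lists what remains open. The theorems are proved in Section 6 and the lemmas in Section 7.

## 2 Background and Preliminaries

### 2.1 Notation

Logarithms are natural, $\varphi$ is the standard normal density, and $N$ is a standard normal variable or vector. The letters $I,J$ denote finite intervals of integers, whose elements we call sites. We write $|J|$ for the number of sites and $y_J=(y_i)_{i\in J}$. A bond is a pair of adjacent sites.

### 2.2 Directed Information and Channel Capacity

We consider the channel
$$Y_i=\sum_{k\ge0}h_kX_{i-k}+N_i,\qquad |X_i|\le A,\tag{1}$$
with i.i.d. standard normal noise, $\sum|h_k|<\infty$ and $\sum h_k^2=1$. It starts at rest at time $1$ and has no feedback, so $\mathsf I(X^n\to Y^n)=\mathsf I(X^n;Y^n)$. The capacity and the DI rate of a stationary input $\mathbb X$ are
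$$\mathsf C=\lim_n\frac1n\max_{P_{X^n}}\mathsf I(X^n\to Y^n),\qquad \mathsf I(\mathbb X\to\mathbb Y)=\lim_n\frac1n\mathsf I(X^n\to Y^n).$$

Let $r_k=r_{-k}=\sum_jh_jh_{j+k}$, so that $r_0=1$, and let $G_I=(r_{i-j})_{i,j\in I}$ and $G_n=G_{[1,n]}$. For a positive semidefinite $G$, put $\mathsf I_G(X)=\mathsf I(X;GX+G^{1/2}N)$. The gradient of $\mathsf I_G$ in $G$ is half the minimum mean-square error matrix [22]. Hence
$$|\mathsf I_G(X)-\mathsf I_{G'}(X)|\le\tfrac12A^2\sum_{i,j}|G_{ij}-G'_{ij}|.\tag{2}$$
The Gram matrix of the first $n$ uses of (1) differs from $G_n$ by $o(n)$ in this entrywise norm. Both limits may therefore be computed with $\mathsf I_{G_n}$. We call $\mathsf C_n=\max\mathsf I_{G_n}$ the *block problem*.

By spectral factorization, every real $r$ with $\sum_{k\neq0}|r_k|<1$ comes from some $h$. After whitening, (1) also describes additive Gaussian noise with spectrum $1/\sum_k r_ke^{\mathrm ik\omega}$. With this normalization, AR(1) noise has $r_k=0$ for $k\ge2$, MA(1) noise has $r_k=\rho^{k}$, and ARMA(1,1) noise gives $r_k=t\rho^k$ for $k\geq1$.

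For $\theta\in(0,1)$ we measure the memory by
$$\|r\|_\theta=\sup_{k\ge1}\frac{|r_k|}{b_k},\qquad b_k=\frac{\theta^k}{(k+1)^2}.$$
We write $b_J=b_{|J|-1}$. These weights satisfy $b_{k+l}\le\theta^lb_k$ and $\sum_{j=0}^mb_jb_{m-j}\le16\,b_m$.

### 2.3 The Memoryless Channel

Let Smith's input have masses $p_a$ on the set $\mathcal A$, with $K=|\mathcal A|$ and interior atoms $\mathcal A^\circ=\mathcal A\cap(-A,A)$. Let $q$ be its output density, and put
$$\Lambda(y)=\log\sum_ap_ae^{ay-a^2/2},\qquad d(x)=\mathsf D_{\mathsf{KL}}\big(\mathcal N(x,1)\,\|\,q\big)=\tfrac12x^2-\mathbb E\Lambda(x+N).$$
The optimality conditions are $d\le\mathsf C_1$ on $[-A,A]$, with equality on $\mathcal A$. One has $K\ge3$ for $A>A_1\approx1.665$, and $K=3$ for $A_1<A\le A_2\approx2.907$ [5], [7], [10].

**Definition 1 (Regular amplitude).** The amplitude $A$ is *regular* if $\pm A\in\mathcal A$, $d'(A)>0$, $d''<0$ on $\mathcal A^\circ$, and $d<\mathsf C_1$ on $[-A,A]\setminus\mathcal A$.

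The next lemma belongs to the theory of support transitions [6]–[9], and we claim no novelty for it. We include a proof of the form that we need.

**Lemma 1.** Every bounded interval contains finitely many irregular amplitudes.

From now on $A$ is regular. Given a letter $\sigma\in\mathcal A$, draw $y\sim\mathcal N(\sigma,1)$, and then draw $\tau$ from the posterior $P(\tau|y)=p_\tau\varphi(y-\tau)/q(y)$. Let $\mathsf E_0$ be the expectation over $(y,\tau)$, whose value is a function of $\sigma$.

The matrix $\mathsf Kg=\mathsf E_0[g(\tau)]$ is stochastic, has positive entries, and is positive definite on $L^2(p)$. Its eigenvalues are $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{K-1}>0$. Fix a basis of real eigenfunctions $\chi_l$ with $\chi_0=1$ and $\max|\chi_l|=1$.

**Lemma 2 (One-site system).** For $\alpha,\xi:\mathcal A\to\mathbb C$ with $\xi(\pm A)=0$, define
$$\mathsf L_\lambda(\alpha,\xi)=\Big(\mathsf E_0[\alpha(\tau)+\lambda\xi(\tau)y],\ \ \big(d''\xi-\mathsf E_0[(y-\sigma)(\alpha(\tau)+\lambda\xi(\tau)y)]\big)\big|_{\mathcal A^\circ}\Big).$$
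Then $\mathsf L_\lambda$ is invertible, with inverse bounded uniformly in $\lambda\in[0,1]$.

Since $d'$ is odd, its restriction to $\mathcal A$ has the form $\sum_{l\ge1}c_l\chi_l$.

**Definition 2 (Response kernel).** Let $(\alpha^{(l)},\xi^{(l)})=\mathsf L_{\lambda_l}^{-1}(d',-d'')$, and set
$$\Xi(a,a')=\sum_{l\ge1}c_l\,\xi^{(l)}(a)\,\chi_l(a').$$
An interior atom $a$ is *mobile* if $\Xi(a,\cdot)$ is not constant.

**Lemma 3.** If $K\ge3$, a mobile atom exists. If $K=3$, then $\Xi(0,a')=c\,a'$ for some $c\ne0$.

## 3 Main Results

### 3.1 The Optimal Input Process

**Theorem 1 (Structure).** For every regular $A$ there are $\theta\in(0,K^{-4})$ and $\varepsilon>0$ such that the following hold whenever $\|r\|_\theta<\varepsilon$.

1. For every $n$, the block problem has a unique maximizer, which has exactly $K^n$ atoms.
2. Exactly one stationary input law has DI rate $\mathsf C$. It is the law of
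$$X_i^\star=F\big((\sigma_{i+k})_{k\in\mathbb Z}\big),$$
where $\sigma$ is a stationary Gibbs process on $\mathcal A$ with exponentially decaying interaction, and $F$ is continuous. The letter $\sigma_i$ is the atom nearest to $X_i^\star$, and $X_i^\star=\sigma_i$ when $\sigma_i=\pm A$. Uniformly in $\sigma$,
$$F(\sigma)=\sigma_0+\sum_{k\ne0}r_k\,\Xi(\sigma_0,\sigma_k)+O_A(\|r\|_\theta^2).\tag{3}$$
3. The support of $X_0^\star$ has Hausdorff dimension at most $2\log K/\log(1/\theta)<1/2$.
4. The capacity is a real-analytic function of $r$, and $\mathsf C_{n+1}-\mathsf C_n=\mathsf C+O_A(2^{-n})$.

The hypothesis covers filters of any fixed length that are close enough to the identity. It also covers AR(1) and MA(1) noise with a small coefficient.

**Remark 1 (Binary signaling).** Theorem 1 also holds, for every $A>0$, when the input is restricted to $\{\pm A\}$. The proof is the same, with $\mathcal A^\circ=\emptyset$ and $F(\sigma)=\sigma_0$, and with no inequality to check on the rest of the cube. Thus binary-input channels with sufficiently weak ISI have a Gibbs optimizer and an analytic capacity, at any signal-to-noise ratio.

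### 3.2 Failure of Discreteness and of Causal Generation

**Theorem 2 (Cantor marginal).** In the setting of Theorem 1, let $K\ge3$ and let $a$ be a mobile atom. There is $B=B(A)$ such that, in each of the following cases, the law of $X_0^\star$ given $\sigma_0=a$ is singular continuous and its support is a Cantor set.

1. We have $r_k=t\rho_k$ for $k\ge1$, where $\rho$ is any fixed sequence with $\|\rho\|_\theta=1$ and infinitely many nonzero terms, and $t\in(-\varepsilon,\varepsilon)$ lies outside a Lebesgue-null set depending on $\rho$ and $A$.
2. We have
$$\limsup_{k\to\infty}|r_k|/b_k>B\|r\|_\theta^2.\tag{4}$$

In these cases no stationary input with a finite or countable alphabet achieves capacity. If $r_k=tb_k$ with $0<|t|<\min(\varepsilon,1/B)$, the Cantor set has positive Hausdorff dimension.

Case 1 includes the state-space channels with $r_k$ proportional to $\rho^k$, where $0<|\rho|<\theta$. Condition (4) holds almost surely if the ratios $r_k/b_k$ are independent and uniform on a small interval $[-t,t]$. When $K=3$, the marginal consists of two atoms at $\pm A$ and a Cantor measure near $0$.

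**Theorem 3 (No causal generator).** In the setting of Theorem 1, let $K=3$ and assume (4). Then the whole process $\mathbb X^\star$ is almost surely a function of $(X_i^\star)_{i\le0}$. Consequently, every stationary input of the form
$$X_i=f_i(U_i,U_{i-1},\dots),$$
with measurable $f_i$ and independent $(U_i)_{i\in\mathbb Z}$, has DI rate strictly below $\mathsf C$.

**Remark 2 (Recurrent generators).** Theorem 3 applies to any generator of the kind used in [1], of any size, whose stationary state is a function of the past noise. It concerns exact attainment only. By (2), independent optimal blocks of length $n$ come within $O(1/n)$ of capacity.

## 4 The Block Expansion

### 4.1 Difficulties in Perturbing the Memoryless Solution

For fixed $n$, the implicit function theorem continues the product of Smith's inputs to small $r$. However, the linearized equations contain $\mathsf K^{\otimes n}$, whose inverse has exponentially large norm. The resulting range of $r$ shrinks to zero with $n$.

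Expanding over intervals does not by itself remove this difficulty. The perturbation changes the attenuation at every site, so estimates in a fixed norm lose a factor that is exponential in the length of the interval. We therefore measure each term *after* it passes through the perturbed channel and posterior, as already constructed on shorter intervals.

### 4.2 The Equations

For a quantity $F^I$ indexed by intervals, with $F^\emptyset=0$, define its *clusters* by
$$F_{[j,k]}=F^{[j,k]}-F^{[j+1,k]}-F^{[j,k-1]}+F^{[j+1,k-1]},\qquad\text{so that}\qquad F^I=\sum_{J\subset I}F_J.$$
A quantity attached to a site is taken to be zero on intervals that do not contain that site.

Let $\mathcal E_J$ be the space of functions of $(\tau,y)\in\mathcal A^J\times\mathbb R^J$ of the form
$$\alpha(\tau)+\sum_{i\in J}\xi_i(\tau)y_i,\qquad\text{where }\xi_i(\tau)=0\text{ if }\tau_i=\pm A.$$
Our unknowns are $\Phi_J=\alpha_J+\xi_J\cdot y\in\mathcal E_J$ for $|J|\ge2$, with $\Phi_J=0$ for singletons. They define points and unnormalized weights
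$$x^I(\sigma)=\sigma+\xi^I(\sigma),\qquad w^I(\sigma)=e^{\alpha^I(\sigma)+\frac12x^I\cdot G_Ix^I}\prod_{i\in I}p_{\sigma_i}e^{-\sigma_i^2/2}.$$
Let $\mathsf P$ denote averaging over $\tau$ with respect to $\prod_iP(\tau_i|y_i)$, and set
$$e^{\ell^I}=\mathsf Pe^{\Phi^I},\qquad \Lambda^I(y)=\sum_{i\in I}\Lambda(y_i)+\ell^I(y),\qquad d^I(x)=\tfrac12x\cdot G_Ix-\mathbb E\Lambda^I(G_Ix+G_I^{1/2}N).$$
Put $Z_{|I|}=\sum_\sigma w^I(\sigma)$. Consider the input with masses $w^I/Z_{|I|}$ at the points $x^I$. Its output law $Q_I$ has density $e^{\Lambda^I}/Z_{|I|}$ relative to $\mathcal N(0,G_I)$, so
$$\mathsf D_{\mathsf{KL}}\big(\mathcal N(G_Ix,G_I)\,\|\,Q_I\big)=d^I(x)+\log Z_{|I|}.\tag{5}$$
We shall solve, for all $I$ and $\sigma\in\mathcal A^I$,
$$d^I(x^I(\sigma))=|I|\,\mathsf C_1,\qquad 1\{\sigma_v\in\mathcal A^\circ\}\,\partial_vd^I(x^I(\sigma))=0\quad(v\in I).\tag{6}$$

We allow complex $r$ and $\Phi_J$. Gaussian expectations then mean integrals over real $y$ against the analytically continued density. The formulas for its total mass and marginals remain valid.

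### 4.3 Norms and Convergence

Expand a function of the letters $\sigma$ in the monomials $\prod_i\chi_{l_i}(\sigma_i)$, and put
$$\|g\|=\sum_l|\hat g(l)|\,M^{\#\{i:\,l_i\ne0\}}.$$
Fix $M\geq1$ so large that $\|\chi_l\chi_{l'}\|\le M^2$ at a single site. This makes $\|\cdot\|$ a Banach algebra norm, and we call the algebra $\mathcal W$. The norm dominates the supremum norm and does not increase when a letter is fixed.

Let $\mu^I=G_Ix^I$. The log-density of $\mathcal N(\mu^I,G_I)$ relative to $\prod_i\varphi(y_i-\sigma_i)$ is
$$\Gamma^I=\xi^I(\sigma)\cdot y-\tfrac12y\cdot(G_I^{-1}-1)y-\tfrac12\big(x^I\cdot G_Ix^I-\sigma\cdot\sigma\big)-\tfrac12\log\det G_I.$$
Regard $H_J=\Gamma_J(\sigma,y)+\Phi_J(\tau,y)-\ell_J(y)$ as a $\mathcal W$-valued function of $(\tau_J,y_J)$. For a finite set of sites $T$, define
$$\mathsf E^TF=\mathsf E_0^T\Big[F\exp\sum_{J\subset T}H_J\Big],$$
where $\mathsf E_0^T$ applies $\mathsf E_0$ at each site of $T$. This operator runs the perturbed channel and posterior separately on each component of $T$. In particular $\mathsf E^T1=1$. If $F$ does not depend on $\tau$, one may replace $H_J$ by $\Gamma_J$.

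The posterior of an interior atom decays exponentially, so we fix $\gamma\in(0,1)$ for which $P(\tau|y)e^{\gamma|y|}$ is bounded when $\tau\in\mathcal A^\circ$. Put $\psi_i=|y_i|1\{\tau_i\in\mathcal A^\circ\}$ and $\psi_S=\sum_{i\in S}\psi_i$. For a scalar function $F(\tau_J,y_J)$ and $\kappa\in(0,1)$, define
$$N_S(F)=\sup_{\tau_S,y_S}e^{-\gamma\psi_S/4}\,\big\|\mathsf E^{J\setminus S}F\big\|,\qquad \|F\|_{J,\kappa}=\max_{\emptyset\ne S\subset J}\kappa^{|S|}N_S(F).$$
Since $S\neq\emptyset$, this norm involves only clusters of proper subintervals of $J$. On $\mathcal E_J$ we use
$$|\alpha+\xi\cdot y|_J=\|\alpha+\xi\cdot y\|_{J,\kappa}+\max_i\|\xi_i\|.$$

**Theorem 4 (Convergent expansion).** Let $A$ be regular. There are $\kappa,\kappa'\in(0,1)$ such that the following holds for all sufficiently small $\theta$ and then all sufficiently small $\delta$. For complex $r$ with $\|r\|_\theta<\delta^2$, the equations (6) have a translation-invariant solution with
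$$|\Phi_J|_J\le\delta b_J,\qquad\|\ell_J\|_{J,\kappa'}\le\delta b_J.\tag{7}$$
Each $\Phi_J$ is holomorphic in $r$, real for real $r$, and zero at $r=0$.

## 5 Concluding Remarks and Future Work

Under weak memory and at regular amplitudes, the optimal input still has $K$ letters per channel use. Its set of amplitudes, however, can be uncountable, and it can encode future letters in the fine digits of present ones. Formula (3) gives the leading correction in terms of the memoryless solution alone.

We have not computed the constants $\theta$ and $\varepsilon$, and we do not treat strong ISI or feedback. Theorem 1 covers weak filters of finite length, and (3) shows that a mobile atom then splits. Theorem 2 does not cover these filters, nor does it decide the particular strength that corresponds to MA(1) noise. We expect the Cantor structure there as well. We also do not know whether every interior atom is mobile when $K\ge5$.

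## 6 Proofs

### 6.1 Proof of Theorem 4

Choose $C_*\ge4$ that bounds both
$$\sup_y\sum_\tau P(\tau|y)e^{\gamma\psi}\qquad\text{and}\qquad\int\|\varphi(y-\sigma)\|\,(1+\|y-\sigma\|)\,e^{y^2/4}\sum_\tau P(\tau|y)e^{\gamma\psi}\,dy.$$
Thus integrating one site costs at most $C_*$. The constant $\kappa$ depends only on $A$ and is fixed in Section 7.8. Put $\kappa'=\kappa/(2C_*)$ and $L=C_*/(\kappa'\lambda_1)$. We then choose $s\le\gamma/4$, $\theta$ and $\delta$ sufficiently small, in that order.

The letter $C$ denotes constants that depend only on $A$, and not on $s,\theta,\delta$. Constants in $O(\cdot)$ may also depend on $s$ and $\theta$, but never on $\delta$, $r$ or the interval.

We argue by induction on $n=|I|$. For $n=1$, (6) is Smith's condition. Let $I=[0,m]$ with $n=m+1\ge2$, and assume the theorem for shorter intervals. Write $\Phi^<$ and $\ell^<$ for the sums of clusters over $J\subsetneq I$.

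**Step 1: Pointwise bounds and decoupling.** Taking $S=J$ in (7) gives
$$\sup|\alpha_J|+\sup|\ell_J|\le C^{|J|}\delta b_J.\tag{8}$$
For $|J|\ge2$ we also have
$$\|(x\cdot Gx)_J\|\le C^{|J|}\delta b_J,\qquad\|\Gamma_J\|\le C^{|J|}\delta b_J\Big(1+\sum_{i\in J}y_i^2\Big).\tag{9}$$
Indeed, $(x\cdot Gx)_J$ is a sum of at most $|J|^6$ terms $r_{i-j}x_{J_1,i}x_{J_2,j}$ with $J_1\cup[i,j]\cup J_2=J$. Each has norm at most $C\delta\theta^{|J|-1}$. The clusters of $G^{-1}$ and $\log\det G$ are sums over the walks in their power series whose range has convex hull $J$. These walks have total length at least $|J|-1$, and $\sum_{k\ne0}|r_k|\theta^{-|k|}\le2\delta^2$. This proves (9). The same argument applies to $J=I$ when $|\Phi_I|_I\le\delta b_I$.

Given $T\subset I$, call a family of $\mathcal W$-valued functions $U_J(\tau_J,y_J)$, $J\subset I$, *tame* if
$$\|U_J\|\le\theta^{|J|/2}\sum_{i\in J}\big(1+\psi_i+y_i^2\,1\{i\in T\}\big).$$
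By (7)–(9), the families $\Phi_J$, $\ell_J$ and $\Gamma_J1\{J\subset T\}$ satisfy this bound with an extra factor $O(\delta)$.

**Lemma 4 (Decoupling).** Let $(U_J)$ be tame and let $D\subset I$. Then
$$\exp\sum_JU_J=\sum_{V\subset I}R_V\exp\sum_{J\cap(D\cup V)=\emptyset}U_J.$$
Here $R_\emptyset=1$, every nonempty $V$ that occurs meets $D$, and $R_V$ depends only on $(\tau_V,y_V)$. There are numbers $c_V\geq0$, with $c_\emptyset=1$, such that
$$\|R_V\|\le c_V\exp\Big(s\psi_V+s\sum_{i\in V\cap T}y_i^2\Big),\qquad\sum_Vc_VL^{|V|}\le(1+s)^{|D|}.$$

Call $J_1,\dots,J_k$ a *chain* if these intervals cover $I$, have increasing endpoints, and intersect exactly when they are consecutive. Its *overlap* $D$ is the set of sites covered twice.

**Lemma 5 (Products).** Let $F_j$ be scalar functions on the intervals of a chain with overlap $D$. For $J\subsetneq I$, let $t_J\in[0,1]$ vanish unless $J$ meets $D$. Then, for $k\ge1$,
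$$\Big\|\mathsf P\Big[e^{\Phi^<-\ell^<-\sum t_J\Phi_J}\prod_jF_j\Big]\Big\|_{I,\kappa'}\le C^{|D|}\prod_j\|F_j\|_{J_j,\kappa}.\tag{10}$$
If the $F_j$ depend only on $y$, then also
$$\Big\|e^{-\sum t_J\ell_J}\prod_jF_j\Big\|_{I,\kappa'}\le C^{|D|}\prod_j\|F_j\|_{J_j,\kappa'}.\tag{11}$$

The loss in these bounds depends on the overlap only. This is what allows the induction to close.

**Step 2: The approximate solution.** For a trial value $\Phi_I=\Psi\in\mathcal E_I$, we have
$$e^{\ell_I}=\mathsf P\big[e^{\Phi^<-\ell^<}e^\Psi\big].\tag{12}$$
Let $\mathcal F(\Psi)=(e_*,(e_v)_{v\in I})$ be the residuals of the equations (6), with norm $\|e_*\|+\max_v\|e_v\|$. Each $e_v$ vanishes when $\sigma_v=\pm A$, so $\mathcal F$ maps between spaces of the same finite dimension.

**Lemma 6 (Laces).** $\ \|\mathsf Pe^{\Phi^<-\ell^<}-1\|_{I,\kappa'}\le C\delta^2b_I$.

On functions of $y$, the norm $\|\cdot\|_{I,\kappa'}$ and the supremum norm agree up to a factor $C^n$. Moreover $C^nb_I\le1$ for all $n\ge2$ when $\theta$ is small. Taking the principal logarithm in (12) therefore gives
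$$\|\ell_I\|_{I,\kappa'}=O(\delta^2)b_I\qquad\text{at }\Psi=0.\tag{13}$$
In particular, at $\Psi=0$ the tameness bounds extend to $J=I$, and $\mathsf E^I$ is defined.

**Lemma 7 (Residual).** $\ \|\mathcal F(0)\|=O(\delta^2)b_I$. At $\Psi=0$, the matrix $\nabla^2d^I(x^I)-\operatorname{diag}(d''(\sigma_v))$ has row sums of $\mathcal W$-norms that are $O(\delta)$.

**Lemma 8 (Uniform invertibility).** $\ |\Psi|_I\le C\|\mathcal F'(0)\Psi\|$ for all $\Psi\in\mathcal E_I$.

**Step 3: Correction.** Pointwise, $|\Psi(\tau,y)|\le\kappa^{-n}|\Psi|_I(1+\psi_I)$. By tameness and the decay of the posterior, the right side of (12) is holomorphic in $\Psi$ and bounded by $C^n$, uniformly in $y$, on a ball $|\Psi|_I\le C^{-n}$. On a smaller ball of the same form it is within $1/2$ of $1$, by the Schwarz lemma and Lemma 6. There $\mathcal F$ is holomorphic and bounded by $C^n$, since the complex Gaussian densities and their first moments have absolute integrals at most $C^n$. Cauchy's estimate gives $\|\mathcal F''\|\le C^n$ on half of that ball.

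By Lemmas 7 and 8 and $C^nb_I\le1$, the map
$$\Psi\mapsto\Psi-\mathcal F'(0)^{-1}\mathcal F(\Psi)$$
is a contraction of a ball of radius $O(\delta^2)b_I$ about $0$. Let $\Phi_I$ be its fixed point. The iterates from $0$ are holomorphic in $r$, real for real $r$, and zero at $r=0$. They converge uniformly, so $\Phi_I$ has the same properties.

Finally, expand $e^{\Phi_I}$ in (12). Lemma 6 controls the constant term. Inequality (10) with $k=1$ bounds the linear term by $O(\delta^2)b_I$. The remainder, and the error in passing to the logarithm, are at most $C^nO(\delta^4)b_I^2$. Hence
$$|\Phi_I|_I+\|\ell_I\|_{I,\kappa'}=O(\delta^2)b_I,$$
which gives (7) for small $\delta$. $\square$

### 6.2 Proof of Theorem 1

Take $\varepsilon=\delta^2$, and let $r$ be real.

**Step 1: Block optimality.** By (8), the first two derivatives in $\mu$ of $\mathbb E\ell_J(\mu+G_J^{1/2}N)$ are at most $C^{|J|}\delta b_J$. Hence, uniformly on $[-A,A]^I$,
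$$\partial_vd^I(x)=d'(x_v)+O(\delta),$$
and $\nabla^2d^I(x)-\operatorname{diag}(d''(x_v))$ has absolute row sums $O(\delta)$.

Let $x$ maximize $d^I$ on the cube. Moving one coordinate to an atom shows that $d(x_v)\ge\mathsf C_1-O(\delta)$. By regularity, each $x_v$ then lies in a fixed small neighborhood of an atom $\sigma_v$. If $\sigma_v=\pm A$, the sign of $\partial_vd^I$ forces $x_v=\sigma_v$. In the other coordinates, $d^I$ is strictly concave on the product of these neighborhoods, and $x^I(\sigma)=\sigma+O(\delta)$ is a critical point. Therefore $x=x^I(\sigma)$.

By (5) and (6), the divergence is maximal at all $K^n$ points $x^I(\sigma)$, which are distinct and have positive weights. Our input is thus optimal, and
$$\mathsf C_n=n\mathsf C_1+\log Z_n.$$
Any input $X^n$, with output law $Q'$, satisfies
$$\mathsf I_{G_n}(X^n)+\mathsf D_{\mathsf{KL}}(Q'\|Q_{[1,n]})\le\mathsf C_n.\tag{14}$$
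So all maximizers have the same output law. Taking characteristic functions shows that they coincide. This proves part 1.

**Step 2: The capacity.** We have
$$\log w^I=\sum_{i\in I}\log p_{\sigma_i}+\sum_{J\subset I,\ |J|\ge2}W_J(\sigma_J),\qquad W_J=\alpha_J+\tfrac12(x\cdot Gx)_J.$$
By (8) and (9), $\sup|W_J|=O(\delta)\theta^{|J|/2}$, also for complex $r$. Apply Lemma 4 to $(W_J)$ on $[1,n]$ with $D=\{1\}$, and average under $p^{\otimes n}$. By the construction in that lemma, the nonempty sets $V$ are the intervals $[1,k]$, and $R_{[1,k]}$ does not depend on $n$. This yields
$$Z_n=Z_{n-1}+\sum_{k=2}^n\omega_kZ_{n-k},\qquad Z_0=1,\qquad\sum_k4^k|\omega_k|\le s.$$
By Rouché's theorem, $1-z-\sum\omega_kz^k$ has exactly one zero $z_0$ in $|z|\le4$. It is simple, within $s$ of $1$, and holomorphic in $r$. Thus $Z_n=cz_0^{-n}(1+O(2^{-n}))$ and $\mathsf C=\mathsf C_1-\log z_0$. This proves part 4.

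**Step 3: The stationary optimizer.** We use standard facts on one-dimensional interactions with exponential decay [24, Ch. 8]. There is a unique Gibbs measure $\pi$, which is stationary and mixing. The measures $w^I/Z_{|I|}$ converge to $\pi$ as both ends of $I$ recede, and they agree with the marginal of $\pi$ on $I$ up to bounded factors. Given all other letters, each value of a letter has probability at least some $c_\pi>0$.

Let $\sigma\sim\pi$ and
$$F(\sigma)=\sigma_0+\sum_{J\ni0}\xi_{J,0}(\sigma).$$
By (7), $|F-\sigma_0|\le C\delta$, and $\sigma_{[-k,k]}$ determines $F$ to within $C\theta^k$. The range of $F$ is therefore covered by $K^{2k+1}$ intervals of length $C\theta^k$, which gives part 3.

By (2), deleting the entries of $G$ that cross one bond changes $\mathsf I_G$ by at most $c=A^2\sum_{k\geq1}k|r_k|$. For block-diagonal $G$, information is subadditive over the blocks, and it is additive when they are independent. So $\mathsf I_{G_n}(X^n)+c$ is subadditive for stationary $\mathbb X$, and $\mathsf C_n-c$ is superadditive. The limits of Section 2.2 therefore exist, and
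$$n\,\mathsf I(\mathbb X\to\mathbb Y)\le\mathsf I_{G_n}(X^n)+c,\qquad\mathsf C_n\le n\mathsf C+c.\tag{15}$$
Cut a long optimal block into pieces of length $n$. Away from the ends, their laws converge to that of $(X_1^\star,\dots,X_n^\star)$. Weak continuity of $\mathsf I_{G_n}$ on the cube gives $n\mathsf C\le\mathsf I_{G_n}(X_1^\star,\dots,X_n^\star)+c$. Hence $\mathbb X^\star$ achieves capacity.

**Step 4: Uniqueness.** Let a stationary $\mathbb X$ have rate $\mathsf C$ and block output laws $Q_n'$. By (14) and (15),
$$\mathsf D_{\mathsf{KL}}(Q'_n\|Q_{[1,n]})\le2c.$$
Events of vanishing probability under $Q_{[1,n]}$ thus have vanishing probability under $Q_n'$.

Let $g(y)=\exp(\mathrm i\sum_{j=1}^kt_jy_j)$, and let $\bar g_n$ be the average of its shifts within $[1,n]$. Let $\mathbb V$ be an independent stationary Gaussian process with covariance $r$. The ergodic theorem and the comparison with $\pi$ show that
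$$\bar g_n\to\mathbb Eg(r*\mathbb X^\star+\mathbb V)$$
in probability under $Q_{[1,n]}$, and therefore also under $Q_n'$. Taking expectations under $Q'_n$ gives $\mathbb Eg(r*\mathbb X+\mathbb V)=\mathbb Eg(r*\mathbb X^\star+\mathbb V)$. Gaussian characteristic functions do not vanish, and convolution by $r$ has a summable inverse. Hence $\mathbb X$ and $\mathbb X^\star$ have the same law.

**Step 5: The linear term.** Keep the product input fixed and vary $G_{jk}=G_{kj}$, $j\ne k$, at $G=1$. The derivative of the divergence at $x$ is
$$\big(x_j-\mathbb E\Lambda'(x_j+N)\big)\big(x_k-\mathbb E\Lambda'(x_k+N)\big)=d'(x_j)d'(x_k).$$
Varying the weights and points at $G=1$ changes $\Lambda^I$ by $\mathsf P\Psi$, where $\Psi=\alpha+\dot\xi\cdot y\in\mathcal E_I$ and $\dot\xi$ is the velocity of the points. Differentiating (6) at $r=0$ in a direction $\dot r$ thus gives
$$\mathsf E_0^I\Psi=\sum_{j<k}\dot r_{k-j}\,d'(\sigma_j)d'(\sigma_k),$$
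$$d''(\sigma_v)\dot\xi_v-\mathsf E_0^I[(y_v-\sigma_v)\Psi]=-d''(\sigma_v)\sum_{k\ne v}\dot r_{k-v}\,d'(\sigma_k)\qquad(\sigma_v\in\mathcal A^\circ).$$
Expand in monomials of the letters other than $\sigma_v$. Each coefficient satisfies a system $\mathsf L_\lambda$, where $\lambda$ is the product of the eigenvalues in the monomial. For $\chi_l(\sigma_k)$, the right side is $\dot r_{k-v}c_l\,(d',-d'')$. For every other monomial it is $(\text{constant},0)$, whose solution has $\xi=0$. Therefore
$$\dot\xi_v=\sum_{k\ne v}\dot r_{k-v}\,\Xi(\sigma_v,\sigma_k).$$

So the linear part of $\xi_{J,v}$ is $r_{k-v}\Xi(\sigma_v,\sigma_k)$ if $J$ has endpoints $v$ and $k$, and it is zero otherwise. By (7) and the Schwarz lemma,
$$|\xi_{J,v}-\text{its linear part}|\le B_0\|r\|_\theta^2\,b_J,\qquad B_0=2\delta/\varepsilon^2.\tag{16}$$
Summing over $J\ni0$ gives (3) and completes part 2. $\square$

### 6.3 Proof of Theorem 2

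Let $g=\Xi(a,\cdot)$, and let $\Delta>0$ be the smallest gap between distinct values of $\Xi$. When choosing $\theta$, we require also that $16\,\theta\max|\Xi|\le\Delta$.

Call $k\ge1$ *dominant* if $r_k\ne0$ and $|r_{k+l}|\le(2\theta)^l|r_k|$ for all $l\geq1$. Suppose that $k$ is dominant and that two sequences satisfy
$$\sigma_0=a,\qquad\sigma_j=\sigma_j'\ \ (j<k),\qquad g(\sigma_k)\ne g(\sigma_k').\tag{17}$$
Then their linear terms in (3) differ by at least $\Delta|r_k|/2$.

If $r_j\ne0$, an index $k\ge j$ that maximizes $|r_k|(2\theta)^{-k}$ is dominant and satisfies $|r_k|/b_k\ge|r_j|/b_j$.

**Case 2.** Put $B=32B_0/\Delta$, and call a dominant $k$ *good* if $|r_k|\ge B\|r\|_\theta^2b_k$. By (4), there are infinitely many good indices. Only intervals containing $[0,k]$ contribute to $F(\sigma)-F(\sigma')$, and their weights sum to at most $4b_k$. By (16), for good $k$, condition (17) implies
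$$|F(\sigma)-F(\sigma')|\ge\tfrac12\Delta|r_k|-8B_0\|r\|_\theta^2b_k\ge\tfrac14\Delta|r_k|.\tag{18}$$

Consider the compact set $E=\{\sigma_0=a,\ F(\sigma)=z\}$. At each good $k$, the letters before $k$ determine $g(\sigma_k)$ on $E$. Since $g$ is not constant, at least one letter is excluded there. Revealing the letters from left to right gives $\pi(E)\le(1-c_\pi)^j$ for every $j$.

The conditional law is therefore nonatomic. By part 3 of Theorem 1, its compact support is Lebesgue-null. The support has no isolated points, so it is a Cantor set.

If $r_k=tb_k$ with $0<|t|<1/B$, every $k$ is good. The same argument shows that $\pi(\sigma_0=a,\ F\in U)\le(1-c_\pi)^k$ for each real interval $U$ of length less than $\Delta|r_k|/4$. The mass distribution principle gives positive dimension.

**Case 1.** Write $F_t$ and $\pi_t$ for the objects at $r=t\rho$. For pairs with $\sigma_0=\sigma'_0=a$, put
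$$f(t)=\frac{F_t(\sigma)-F_t(\sigma')}{t}.$$
These functions are holomorphic and uniformly bounded on $|t|<\varepsilon$. It suffices to prove $\pi_t^{\otimes2}(f(t)=0)=0$ for almost every $t$.

There are infinitely many dominant indices. The argument of Case 2 therefore shows that $\sum_{k\ne0}\rho_{|k|}g(\sigma_k)$ is nonatomic under each $\pi_t$, so $\pi_t^{\otimes2}(f(0)=0)=0$. We may thus restrict to pairs with $|f(0)|\ge\eta$ for a fixed $\eta>0$, and to a compact range of $t$. Constants $C'$ below may depend on these choices and on $\delta$.

By Cartan's estimate [25, Lecture 11], uniformly bounded holomorphic functions on a disc with $|f(0)|\ge\eta/2$ satisfy
$$\operatorname{Leb}\{t:|f(t)|\le u\}\le C'u^\beta$$
on a compact real subinterval, with uniform constants $C'$ and $\beta>0$. Define $f_n$ by replacing the letters outside $[-n,n]$ with $A$. Then $|f-f_n|\le C'\theta^n$.

Cauchy's estimate for $W_J$ shows that the probabilities of a cylinder on $[-n,n]$ under $\pi_t^{\otimes2}$ and $\pi_{t_0}^{\otimes2}$ differ by a factor of at most $C'e^{C'n|t-t_0|}$. By Fubini's theorem, for large $n$,
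$$\int_{|t-t_0|<\zeta}\pi_t^{\otimes2}\big(f(t)=0,\ |f(0)|\ge\eta\big)\,dt\le C'e^{C'\zeta n}\theta^{\beta n}.$$
The right side tends to zero if $\zeta$ is small. Finitely many such intervals cover the compact range, and countably many choices of $\eta$ and of the range finish the proof. $\square$

### 6.4 Proof of Theorem 3

Here $a=0$, and $g$ is injective by Lemma 3. The past $(X_i^\star)_{i\le0}$ determines $(\sigma_i)_{i\le0}$ by rounding. Since $c_\pi>0$, almost surely every $j\ge1$ admits a good $k\ge j$ with $\sigma_{j-k}=0$.

Suppose that $\sigma$ has this property and that $\sigma'\neq\sigma$ produces the same past. Let $j\ge1$ be the first site at which they differ. Applying (18) at the site $j-k\le0$ shows that they produce different values of $X^\star_{j-k}$, a contradiction. The map from $\sigma$ to the past is thus injective on a Borel set of full measure, and so it has a Borel inverse there.

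By stationarity, $\sigma_0$ is measurable with respect to $(X_i^\star)_{i\le-n}$ for every $n$, up to null sets. The remote past of $\mathbb X^\star$ is therefore nontrivial. A process $f_i(U_i,U_{i-1},\dots)$ has a trivial remote past by Kolmogorov's zero–one law. It cannot have the law of $\mathbb X^\star$, and uniqueness in Theorem 1 finishes the proof. $\square$

## 7 Proofs of Lemmas

We use the following form of variation diminishing [23]. If a nonzero continuous function $f$ of polynomial growth changes sign $k$ times, then $x\mapsto\mathbb Ef(x+N)$ has at most $k$ real zeros, counted with multiplicity.

### 7.1 Proof of Lemma 1

The function $q'(y)e^{y^2/2}$ is a sum of $K$ exponentials with affine coefficients, so it has at most $2K-1$ zeros. Hence $q$ crosses any level at most $2K$ times. Since $d(x)-\mathsf C_1=-\mathbb E\log(q(x+N)/c)$ for a constant $c$, it has at most $2K$ zeros.

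Interior atoms are zeros of even order, and $d\to\infty$ at infinity. It follows that $\pm A$ are atoms, and that each of $[A,\infty)$ and $(-\infty,-A]$ contains an odd number of zeros. By symmetry and the bound $2K$, this number is one, so $d'(A)>0$. The atoms account for $2K-2$ zeros. By symmetry, the remaining two can occur only at the origin. An irregular amplitude therefore has one of two types:

- **Type I.** The origin is a zero of order exactly two and is not an atom.
- **Type II.** The origin is an atom and a zero of order exactly four.

By uniqueness, the optimal input is weakly continuous in $A$. So $d$ and its derivatives vary continuously, and regularity is an open condition. Let $A_0$ be irregular. The order of its zero at the origin bounds the number of zeros near the origin for nearby amplitudes. Hence nearby irregular amplitudes have the same type and the same $K$.

Consider the equations $d(a)=\text{constant}$ on $\mathcal A$ and $d'(a)=0$ on $\mathcal A^\circ$, for symmetric $K$-atom measures with unnormalized weights. Up to a linear change of variables, their Jacobian is $\mathsf L_1$ restricted to symmetric perturbations. An atom at the origin does not move under these, so the proof of Lemma 2 shows that the Jacobian is invertible. The solutions near $A_0$ thus form an analytic branch.

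Nearby irregular amplitudes are zeros of an analytic function on this branch, namely $d(0)-d(A)$ for type I and $d''(0)$ for type II. If that function vanishes identically, the branch satisfies the optimality conditions near $A_0$, so all nearby amplitudes are irregular. The accumulation points of the irregular set therefore form an open and closed subset of $(0,\infty)$. For $A<1$ we have $d''\ge1-A^2>0$, so $A$ is regular. The subset is thus empty. $\square$

### 7.2 Proof of Lemma 2

The matrix is real, so let $(\alpha,\xi)$ be a real element of its kernel. Put $f(y)=\mathsf P[\alpha(\tau)+\lambda\xi(\tau)y]$. Multiply the first equation by $p_\sigma(\alpha(\sigma)+\lambda\sigma\xi(\sigma))$ and the second by $-\lambda p_\sigma\xi(\sigma)$, and sum over $\sigma$. This gives
$$\int f^2q+\lambda\sum_{\sigma\in\mathcal A^\circ}p_\sigma|d''(\sigma)|\,\xi(\sigma)^2=0.$$
Hence $f=0$. The second equation now reads $d''\xi=0$, so $\xi=0$. Linear independence of Gaussian translates gives $\alpha=0$. The uniform bound follows from compactness of $[0,1]$. $\square$

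### 7.3 Proof of Lemma 3

Suppose that $\xi^{(l)}=0$, and put $u(x)=\mathbb E(\mathsf P\alpha^{(l)})(x+N)$. Then $u=d'$ on $\mathcal A$ and $u'=d''<0$ on $\mathcal A^\circ$. So $u(-A)<0<u(A)$, and $u$ crosses zero downward at each of the $K-2$ interior atoms. It therefore has at least $2K-3$ zeros.

On the other hand, $\mathsf P\alpha^{(l)}$ has the sign of a combination of $K$ exponentials, so it changes sign at most $K-1$ times. This is a contradiction when $K\ge3$. Thus every $\xi^{(l)}$ is nonzero. Some $c_l$ is nonzero because $d'(A)>0$, and linear independence of the $\chi_l$ yields a mobile atom.

If $K=3$, the odd functions on $\mathcal A$ form a line that $\mathsf K$ preserves. Then $d'$ is an eigenfunction, and $\Xi(0,\cdot)$ is a nonzero multiple of it. $\square$

### 7.4 Proof of Lemma 4

Expand $\prod_J(1+(e^{U_J}-1))$ over families of intervals. In each family, let $\mathcal C$ consist of the members that are joined to $D$ through intersecting members, and let $V$ be their union. The other members are arbitrary intervals disjoint from $D\cup V$. Summing over them gives the identity, with
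$$R_V=\sum_{\mathcal C:\ \bigcup\mathcal C=V}\ \prod_{J\in\mathcal C}(e^{U_J}-1).$$

For $\eta=\theta^{|J|/4}$ and $u\ge0$, convexity gives $e^{\eta^2u}-1\le\eta e^{\eta u}$. Also $\sum_{J\ni i}\theta^{|J|/4}\le s$ for small $\theta$. The bound on $R_V$ follows, with $c_V=\sum_{\mathcal C}\prod_{J\in\mathcal C}(e\theta^{1/4})^{|J|}$.

Put $z=eL\theta^{1/4}$. For small $\theta$,
$$\prod_{J\ni i}\big(1+z^{|J|}(1+s)^{|J|}\big)\le1+s.$$
Explore $\mathcal C$ in generations starting from $D$, attaching each new interval to a site already reached. Induction on the number of generations gives $\sum_{\mathcal C}\prod_{J\in\mathcal C}z^{|J|}\le(1+s)^{|D|}$. $\square$

### 7.5 Proof of Lemma 5

Fix $S\ne\emptyset$ and put $T=I\setminus S$. If $S'\supset S\cup D$, each component of $I\setminus S'$ meets exactly one $J_j$. Consequently
$$\mathsf E^{I\setminus S'}\prod_jF_j=\prod_j\mathsf E^{J_j\setminus S'}F_j.\tag{19}$$
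The sets $S'\cap J_j$ are nonempty, and their sizes add up to $|S'|+|D|$.

For (10), apply Lemma 4 at $S\cup D$ to
$$U_J=\Gamma_J1\{J\subset T\}+(1-t_J)\Phi_J-\ell_J,\qquad J\subsetneq I.$$
Outside $S'=S\cup D\cup V$ we have $U_J=H_J$, so integrating those sites produces (19). Its norm is at most
$$\kappa^{-|S'|-|D|}e^{\gamma\psi_{S'}/2}\prod_j\|F_j\|_{J_j,\kappa}.$$
Integrating $\tau_{S'}$ and $y_{S'\setminus S}$ costs $C_*^{|S'|}$, uniformly in $y_S$. After summing over $V$, the quantity $N_S$ is at most
$$(2C_*/\kappa)^{|S|}\,(2C_*/\kappa^2)^{|D|}\prod_j\|F_j\|_{J_j,\kappa}.$$
Multiplying by $\kappa'^{|S|}$ gives (10).

For (11), apply Lemma 4 at $D$ alone to $U_J=\Gamma_J1\{J\subset T\}-t_J\ell_J$, and use (19) with the same $S'$. Only the sites of $(D\cup V)\setminus S$ remain to be integrated. Hence
$$\kappa'^{|S|}N_S\le(C_*/\kappa'^2)^{|D|}\sum_Vc_V(C_*/\kappa')^{|V|}\prod_j\|F_j\|_{J_j,\kappa'}.\qquad\square$$

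### 7.6 Proof of Lemma 6

For numbers $F_J$, indexed by $J\subsetneq I$ with $|J|\ge2$, define
$$\operatorname{cover}(F)=\sum_{\mathcal B}(-1)^{|\mathcal B|}\exp\Big(-\sum_{J\text{ contains a bond of }\mathcal B}F_J\Big),$$
where $\mathcal B$ ranges over sets of bonds of $I$. A nonempty $\mathcal B$ cuts $I$ into proper subintervals $I'$, and $\mathsf Pe^{\Phi^{I'}}=e^{\ell^{I'}}$ on each. The terms with $\mathcal B\neq\emptyset$ therefore cancel in the following difference:
$$\mathsf P\big[e^{\Phi^<-\ell^<}\operatorname{cover}(\Phi)\big]-\operatorname{cover}(\ell)=\mathsf Pe^{\Phi^<-\ell^<}-1.\tag{20}$$

Suppose first that all $F_J\ge0$. Declare the intervals open independently, with probabilities $1-e^{-F_J}$. By inclusion–exclusion, $\operatorname{cover}(F)$ is the probability that every bond lies in an open interval.

Put $v_{-1}=-1$ and $v_0=0$. Let $v_j$ be the largest right endpoint of an open interval whose left endpoint is at most $v_{j-1}$. The bonds are covered exactly when $0<v_1<\dots<v_k=m$ for some $k$, and $k\ge2$ because $I$ itself is excluded.

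For a given sequence, step $j$ constrains only the intervals with left endpoint $u\in(v_{j-2},v_{j-1}]$. One of those ending at $v_j$ must be open, and all those ending later must be closed. These events are independent, so
$$\operatorname{cover}(F)=\sum_{k\ge2}\ \sum_{v}\ \prod_{j=1}^k\Big(1-e^{-\sum_uF_{[u,v_j]}}\Big)\,e^{-\sum_u\sum_{v'>v_j}F_{[u,v']}}.$$
Both sides are entire in $F$, so the identity holds for complex values.

Now use $1-e^{-z}=z\int_0^1e^{-tz}dt$ in each factor. This writes $\operatorname{cover}(F)$ as a sum, over chains $J_j=[u_j,v_j]$, of averages of
$$e^{-\sum t_JF_J}\prod_jF_{J_j}.$$
Here $t_J\in[0,1]$, and $t_J\ne0$ only if $J$ contains one of the overlap sites $v_1,\dots,v_{k-1}$. By Lemma 5 and (7), each term on the left of (20) has norm at most
$$\sum_{k\ge2}\ \sum_{\text{chains}}C^{|D|}\prod_j\delta b_{J_j}.$$
If $o_j=|J_{j-1}\cap J_j|$, then $b_{J_j}\le\theta^{o_j-1}b_{v_j-v_{j-1}}$. Summing over $o_j$ costs a constant for each $j$. The convolution inequality for $b$ then bounds the total by $\sum_{k\ge2}(C\delta)^kb_m$. $\square$

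### 7.7 Proof of Lemma 7

Define
$$f_{\{i\}}(x,\mu)=\tfrac12x_i^2-\mathbb E\Lambda(\mu_i+N),\qquad f_J(x,\mu)=r_{k-j}x_jx_k-\mathbb E\ell_J(\mu|_J+G_J^{1/2}N)$$
for $J=[j,k]$ with $j<k$. The marginal covariance on $J$ is $G_J$, so
$$d^I(x)=\sum_{J\subset I}f_J(x,G_Ix),\qquad\nabla d^I=G_Iz^I,\qquad z^I_i=x_i+\sum_{i\in J\subset I}\partial_{\mu_i}f_J.\tag{21}$$
We evaluate these at $u^I=(x^I,\mu^I)$.

**Clusters of the mean.** The term $r_{i-j}x_{J',j}$ of $\mu_i$ belongs to the cluster on the convex hull $J$ of $J'\cup\{i\}$. If $J'\ne J$, then $i$ is an endpoint of $J$. The convolution inequality gives
$$\mu_{J,i}=\sum_{j\in J}r_{i-j}x_{J,j}+1\{i\text{ is an endpoint of }J\}\,O(\delta^2)b_J.\tag{22}$$
Thus $\|u_{J,i}\|=O(\delta)b_J$ for $|J|\ge2$. At $\Psi=0$, the cluster $u_I$ is $O(\delta^2)b_I$ and is supported on the two endpoints of $I$.

**Dependence on the mean.** Let $D\subset J$ consist of the endpoints of $J$ and at most two further sites. Put
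$$\|u'\|_D=\max_{i\in J}\theta^{-\operatorname{dist}(i,D)/2}\|u_i'\|.$$
Let $\beta_J=1$ for singletons, and let $\beta_J=\delta^2b_J+\|\ell_J\|_{J,\kappa'}$ otherwise. We claim that $u'\mapsto f_J(u^J+u')$ is holomorphic and bounded by $C\beta_J$ on $\|u'\|_D\le\theta$.

For singletons this is clear, since $f_J$ is entire. Otherwise, shifting the mean by $\mu'$ multiplies the Gaussian density by
$$\exp\sum_i\nu_i\big(y_i-\mu_i^J-\tfrac12\mu_i'\big),\qquad\nu=G_J^{-1}\mu'.$$
The Neumann series gives $\|\nu\|_D\le2\|\mu'\|_D$. Attach the $i$th term to the interval joining $i$ to its nearest point of $D$. Together with the clusters of $\Gamma$, these terms form a tame family. Lemma 4 at $D$ bounds the expectation of $\ell_J$ by
$$\sum_Vc_V(C_*/\kappa')^{|D|+|V|}\|\ell_J\|_{J,\kappa'}\le C\beta_J.$$
This proves the claim. By Cauchy's estimate, the first two derivatives of $f_J$ at sites of $D$ are $O(\beta_J)$ on half of the ball.

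The Hessian of $d^I$ is $G_I+G_I\big(\sum_J\nabla_\mu^2f_J\big)G_I$. We have $\|u^I-u^J\|_D=O(\delta)$, because a cluster that contains $i\in J$ and leaves $J$ is longer than $\operatorname{dist}(i,D)$. The Hessian assertion follows from this and from $\sum_{J\ni i,\,|J|\ge2}|J|\beta_J=O(\delta)$.

**The top cluster.** Let $J=[j,k]\subsetneq I$. Let $f$ be either $f_J$, or $\partial_{\mu_i}f_J$ with $i\in D$. Put
$$u^-=\sum_{l<m}u_{[0,l]},\qquad u^+=\sum_{l>0}u_{[l,m]}.$$
On $J$ we have $\|u^-\|_D=O(\delta)b_j$ if $j>0$, and $\|u^+\|_D=O(\delta)b_{m-k}$ if $k<m$.

If $0<j\le k<m$, put $u^\circ=u^{[1,m-1]}$. The contribution of $f$ to the cluster on $I$ is
$$f(u^\circ+u^-+u^++u_I)-f(u^\circ+u^-)-f(u^\circ+u^+)+f(u^\circ).$$
All arguments are within $O(\delta)$ of $u^J$. By Cauchy's estimate, the norm of this expression is
$$O(\beta_J)\big(\delta^2b_jb_{m-k}+\|u_I\|_D\big).$$
If $j=0$, there is a single difference, of norm $O(\beta_J)(\delta b_{m-k}+\|u_I\|_D)$. When $J=\{0\}$ its first term is absent, because $u^+$ vanishes at $0$. The case $k=m$ is symmetric.

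Every term not involving $u_I$ thus carries at least two factors of $\delta$. These terms sum to
$$O(\delta^2)\sum_{j\le k}b_jb_{k-j}b_{m-k}=O(\delta^2)b_I.$$
For the other terms, $\|u_I\|_D\le\theta^{-|J|/2}\max_{i\in J}\|u_{I,i}\|$, and $\sum_{J\ni i}\beta_J\theta^{-|J|/2}=O(1)$ for each $i$. At $\Psi=0$, only intervals containing an endpoint of $I$ contribute, so these terms also sum to $O(\delta^2)b_I$. The term $J=I$ is $O(\delta^2)b_I$ by (13).

Hence the clusters on $I$ of $d^I(x^I)$ and of each $z_i^I$ are $O(\delta^2)b_I$. The same estimates on a completed interval $J$ with $|J|\ge2$ give $\|z_{J,i}\|=O(\delta)b_J$, since only intervals containing $i$ enter $z_i$. The calculation (22), with $z$ in place of $x$, now shows that the cluster on $I$ of $\partial_vd^I(x^I)$ is $O(\delta^2)b_I$.

Since (6) holds on every proper subinterval, the residuals on $I$ equal their own clusters on $I$. This proves the lemma. $\square$

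### 7.8 Proof of Lemma 8

All operators are taken at the trial value $\Phi_I=0$.

**Functions of the letters.** For $T\subset I$ and a scalar function $g(\tau_T)$, we claim that
$$\|\mathsf E^Tg-\mathsf K^{\otimes T}g\|\le Cs\|g\|.\tag{23}$$
It suffices to treat a monomial with support $D$. Apply Lemma 4 at $D$ to $H_J1\{J\subset T\}$. The sites outside $D\cup V$ integrate to $1$, and the term $V=\emptyset$ is $\mathsf K^{\otimes T}g$. In the other terms, each site of $D\setminus V$ contributes at most $\lambda_1M$, and each site of $V$ at most $C_*$. Their sum is at most
$$M^{|D|}\lambda_1^{|D|}\big((1+s)^{|D|}-1\big)\le CsM^{|D|},$$
because $\lambda_1<1$ and $s$ is small. This proves (23).

**The linearized equations.** Let $\Psi=\alpha+\xi\cdot y$ and $(e_*,(e_v))=\mathcal F'(0)\Psi$. Write $\|\xi\|_\infty=\max_v\|\xi_v\|$. The Gaussian score in $x_v$ is $y_v-\mu_v^I$, so
$$e_*=\xi\cdot\nabla d^I-\mathsf E^I\Psi,\qquad e_v=1\{\sigma_v\in\mathcal A^\circ\}\Big((\nabla^2d^I\,\xi)_v-\mathsf E^I[(y_v-\mu_v^I)\Psi]\Big).\tag{24}$$
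By Lemma 7, $\xi\cdot\nabla d^I$ and $(\nabla^2d^I\xi)_v-d''(\sigma_v)\xi_v$ have norm $O(\delta)\|\xi\|_\infty$. Also $\|\mu_v^I-\sigma_v\|=O(\delta)$.

**Removing one site.** Let $v\in S\subset I$ and $S_0=S\setminus\{v\}$. Fix $(\tau_{S_0},y_{S_0})$, and write
$$\mathsf E^{I\setminus S}\Psi=\bar\alpha(\tau_v)+\bar\xi(\tau_v)y_v,\qquad\bar\xi=\mathsf E^{I\setminus S}[\xi_v(\tau)].$$
The coefficients lie in $\mathcal W$ and do not depend on $\sigma_v$. We have $\bar\xi(\pm A)=0$, and $\|\bar\xi\|\le2\|\xi\|_\infty$ by (23).

Apply Lemma 4 at $\{v\}$ to $H_J1\{J\subset I\setminus S_0\}$. For $\zeta=1$ and for $\zeta=y_v-\sigma_v$, we obtain
$$\big\|\mathsf E^{I\setminus S_0}[\zeta\Psi]-\mathsf E_0^{\{v\}}[\zeta(\bar\alpha+\bar\xi y_v)]\big\|\le s\,\kappa^{-|S_0|}e^{\gamma\psi_{S_0}/4}\|\Psi\|_{I,\kappa}.\tag{25}$$
Take $\zeta=1$ and invert the single matrix $\mathsf K$ to recover $\bar\alpha$. This gives
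$$N_S(\Psi)\le C_\dagger\Big(N_{S_0}(\Psi)+s\kappa^{-|S_0|}\|\Psi\|_{I,\kappa}+\|\xi\|_\infty\Big),$$
where $N_\emptyset(\Psi)=\|\mathsf E^I\Psi\|$. The constant $C_\dagger\ge1$ depends on $A$, $M$ and $\gamma$, but not on $\kappa$.

We now fix $\kappa=1/(4C_\dagger)$. Multiplying by $\kappa^{|S|}$ and maximizing over $S$ yields
$$\|\Psi\|_{I,\kappa}\le\tfrac12\big(\|\mathsf E^I\Psi\|+\|\xi\|_\infty\big)\le\|e_*\|+\|\xi\|_\infty.\tag{26}$$

**Recovering the displacements.** Take $S=\{v\}$. By (23), we may replace $\bar\xi$ with $\tilde\xi=\mathsf K^{\otimes(I\setminus\{v\})}\xi_v$ at a cost of $Cs\|\xi\|_\infty$. Then (24) and (25) give
$$\mathsf E_0^{\{v\}}[\bar\alpha+\tilde\xi y_v]=-e_*+\text{error},$$
$$d''(\sigma_v)\xi_v-\mathsf E_0^{\{v\}}[(y_v-\sigma_v)(\bar\alpha+\tilde\xi y_v)]=e_v+\text{error}\qquad(\sigma_v\in\mathcal A^\circ),$$
where both errors have norm at most $(Cs+O(\delta))|\Psi|_I$.

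Expand in monomials of the letters other than $\sigma_v$. On each monomial, the left sides form the system $\mathsf L_\lambda$ for some $\lambda\in(0,1]$. The norm of $\mathcal W$ is a weighted sum over these monomials, so Lemma 2 gives
$$\|\xi_v\|\le C\big(\|e_*\|+\|e_v\|\big)+(Cs+O(\delta))|\Psi|_I.$$
Combine this with (26). For small $s$ and $\delta$, the last term is absorbed into the left side, which proves the lemma. $\square$
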